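# A Converse to Score Equivalence for the Minimum Description Length Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual minimum description length (MDL) measure charges $\frac12\log N$ bits for every free probability of a network, and it cannot distinguish structures that represent the same independencies. We determine when such ties persist if each probability table is charged the length of its shortest description at the precision that $N$ cases can resolve. We treat real-valued, algorithmically independent tables on arbitrary finite domains, under explicit regularity conditions. The generating structure beats every equivalent structure by a positive multiple of $\log N$ if and only if, at each covered arc, one of the two tables can be compressed by a positive fraction in something other than the odds ratios of the arc. The kind of compression is immaterial. So, the ideal description length is score equivalent only where it reduces, apart from the odds ratios, to counting parameters. The proof rests on a multidimensional discretized sum-product theorem for nonlinear maps.

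## 1 Introduction

A probabilistic network is commonly learned from a database by maximizing a quality measure over network structures. Bouckaert [3] studied a measure based on the MDL principle. He proved that it is *score equivalent*: structures with the same independencies receive the same quality. He also proved that it selects the generating structure when an ordering of the variables is supplied, and he named the need for an ordering as a major weakness of the resulting algorithms.

That measure describes every probability separately, to about $\frac12\log N$ binary digits. The MDL principle asks for a shortest description, and many tables have shorter ones. A table may follow a noisy-or or a logistic law, or its digits may be predictable. Reversing an arc mixes two tables by Bayes' rule and may destroy such regularities. This is the basis of MDL methods for causal inference [15, 19]. It is easy to show that no reversal shortens a description by independent tables. The difficulty is to decide when a reversal lengthens it by an amount that is visible in a database.

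In this paper, we give a necessary and sufficient condition. We attach to each covered arc a number, its *saving*, which compares the shortest description of its two tables with their parameter count. For regular arcs we prove that

- if some covered arc has no saving of order $\log N$, then its reversal gives a tie to that order;
- if every covered arc has such a saving, then the generating structure beats all equivalent structures by order $\log N$.

In the second case all arc directions can be learned without an ordering and without knowing the form of the tables. The same margin then holds for the Bayesian measure, with any computable priors that make the tables independent and from which the generating tables were drawn.

Section 2 fixes notation and lists the published results that we use. Section 3 reviews earlier measures. Section 4 introduces the ideal measure and proves the main result, Theorem 4.4. Section 5 gives examples, and Section 6 concludes.

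## 2 Preliminaries

Let $U$ be a fixed finite set of variables, where $x\in U$ has $r_x\ge2$ values. A *network* $B$ consists of a directed acyclic graph $B_S$ on $U$ and a *table* $\theta_x=P(x\mid\pi_x)$ for each $x$, where $\pi_x$ is the parent set. The product of the tables is the distribution $P$, which we assume to be positive. The *database* $D$ consists of the first $N$ cases of an independent sequence drawn from $P$. We write $\log$ for the binary logarithm.

Two structures are *equivalent* if they represent the same independencies. This holds exactly when they have the same adjacencies and the same *v-nodes*, that is, triples $a\to b\leftarrow c$ with $a,c$ non-adjacent [23]. An arc $x\to y$ is *covered* if $\pi_y=\pi_x\cup\{x\}$; its reversal gives an equivalent structure. A set is *ancestral* if it contains the parents of its members.

Let $K$ denote prefix Kolmogorov complexity. For a real vector $a$, put $[a]_m=\lfloor2^ma\rfloor$ and
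$$K_m(a)=K([a]_m),\quad K_m(a\mid b)=K([a]_m\mid[b]_m),\quad I_m(a:b)=K_m(a)+K_m(b)-K_m(a,b).$$
Up to $O(\log m)$, these quantities obey the chain rule and the basic inequalities of entropy [18]. If $a=f(b)$ with $f$ computable and smooth near $b$, then $K_m(a\mid b)=O(\log m)$, and we say that $b$ *determines* $a$. At most $2^t$ strings have complexity at most $t$ under a given condition. Conversely, if a set $\mathcal E$ of strings of length $O(m)$ can be enumerated from $w$ and $O(\log m)$ further bits, its members have complexity at most $\log|\mathcal E|+O(\log m)$ given $w$.

For bounded $Y\subset\mathbb R^d$, let $|Y|_\beta$ be the number of grid cubes of side $\beta$ that meet $Y$. We write $a\lesssim b$ for $a\le2^{o(m)}b$, along the sequence of values of $m$ under consideration, and $a\approx b$ if this holds in both directions. We use four known results.

**(F1) Plünnecke–Ruzsa inequality and Ruzsa's covering lemma** [22], applied after rounding to the grid. Suppose $|X+Y|_\beta\le C|X|_\beta$. Then a sum of $l$ sets $\pm Y$ meets $O(C^l|X|_\beta)$ cubes, and $Y$ is covered by $O(C)$ translates of the $\beta$-neighborhood of $X-X$.

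**(F2) Balog–Szemerédi–Gowers theorem** [4, 22]. Let $X,Y$ be subsets of an abelian group, each of size $\lesssim M$. Suppose that a set of $\gtrsim M^2$ pairs in $X\times Y$ has $\lesssim M$ different sums. Then there are $X_0\subseteq X$ and $Y_0\subseteq Y$ such that $|X_0+Y_0|\lesssim M$ and $X_0\times Y_0$ contains $\gtrsim M^2$ of those pairs.

**(F3) Bourgain's discretized sum-product theorem** [5], in the form of [14]. For $\kappa>0$ and $\alpha<1$ there is $c>0$ such that the following holds for small $\eta$. If $Y\subseteq[-\eta^{-c},\eta^{-c}]$, $|Y|_\eta\le\eta^{-\alpha}$, and $|Y|_\beta\ge\eta^c\beta^{-\kappa}$ for all $\beta\in[\eta,1]$, then
$$|Y+Y|_\eta+|Y+Y\cdot Y|_\eta\ge\eta^{-c}|Y|_\eta .$$

**(F4) Central polynomials** [11]. For each $b\ge1$ there is a multilinear noncommutative polynomial with integer coefficients whose values on real $b\times b$ matrices are all scalar and not all zero.

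## 3 Learning Probabilistic Networks: Earlier Measures

### 3.1 Counting Parameters

With a uniform prior on structures, the measure of [3] is, up to a constant,
$$L(B_S,D)=\max_{\tilde\theta}\log P_{\tilde\theta}(D)-\tfrac12k_S\log N,$$
where $k_S$ is the number of free probabilities. Equivalent structures are connected by reversals of covered arcs, and such a reversal changes neither term [3, 6]. The Bayesian measure of Cooper and Herskovits [8] is not score equivalent, but for positive $P$ its logarithm stays within a constant of $L$ [3]. Geiger and Heckerman [12] showed that a prior with a positive density makes the rows of the tables independent in both directions only if it is a Dirichlet distribution. Their hypothesis is an exact identity on the whole parameter space. Ours will be an approximate equality at one distribution.

### 3.2 Independent Tables

Janzing and Schölkopf [15] postulated that the tables of a causal network are algorithmically independent. It follows that no other factorization is substantially shorter. A strict inequality has been obtained for additive noise models [16], and direct identifiability results exist for particular discrete families [20]. Marx and Vreeken [19] connect the postulate with two-part codes, assuming that independence fails in the reverse direction. Related work treats Bayesian selection between two variables [9] and restricted codes for data from several environments [24]. We know of no earlier criterion for a strict inequality that applies to tables of arbitrary form at finite precision.

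## 4 An Ideal Description Length Approach

### 4.1 The Ideal Measure

We apply the minimum complexity code of Barron and Cover [2] to each table separately.

**Definition 4.1** *The* ideal measure *of a structure $B_S$ given $D$ is*
$$L^*(B_S,D)=\sup_{\tilde\theta}\Big\{\log P_{\tilde\theta}(D)-\sum_{x\in U}K(\tilde\theta_x)\Big\},$$
*where $\tilde\theta$ ranges over all rational tables for $B_S$.*

If $P$ factorizes over $B_S$ with tables $\theta_x$, put $\ell_m(B_S)=\sum_xK_m(\theta_x)$. The tables determine $P$, so
$$\ell_m(B_S)\ge K_m(P)-O(\log m).\tag{1}$$
We call the tables *independent* if $\ell_m(B_S)=K_m(P)+o(m)$. This is the postulate of [15] at finite precision, with a sublinear error allowed.

**Theorem 4.1** *Let $P$ factorize over $B_S$, and let $m=\lfloor\frac12\log N\rfloor$. Then, with probability one,*
$$L^*(B_S,D)=\log P(D)-\ell_m(B_S)+O(\log m).$$

**Proof:** Let $\hat P$ be the empirical distribution. For every distribution $\tilde P$,
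$$\log\tilde P(D)-\log P(D)=N\,\mathrm{KL}(\hat P\|P)-N\,\mathrm{KL}(\hat P\|\tilde P).$$
The first term on the right is $O(\log m)$ by the law of the iterated logarithm. If $\tilde P$ is obtained by rounding the tables to $m$ digits, the second term is $O(\log m)$ as well. This gives the lower bound.

Any tables $\tilde\theta$ that score at least as well satisfy $N\,\mathrm{KL}(\hat P\|P_{\tilde\theta})=O(m)$. By Pinsker's inequality and positivity, they lie within $O(\sqrt m\,2^{-m})$ of $\theta$. Hence $K_m(\theta_x)\le K(\tilde\theta_x)+O(\log m)$, which gives the upper bound. □

For Lebesgue-almost all tables, $\ell_m(B_S)=k_Sm+O(\log m)$. In that case $L^*$ agrees with $L$ up to $O(\log\log N)$.

### 4.2 Ties and Arc Reversals

Let $x\to y$ be covered, and number the instantiations of $\pi_x$ by $z=1,\dots,k$. Reversal replaces $\theta_x,\theta_y$ by $\theta'_y=P(y\mid\pi_x)$ and $\theta'_x=P(x\mid y,\pi_x)$. Write
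$$P(x=i,y=j\mid z)\propto\exp(u_{zi}+v_{zj}+\omega_{zij}),\qquad u_{z1}=v_{z1}=\omega_{zi1}=\omega_{z1j}=0 .\tag{2}$$
The vector $\omega$ consists of the log odds ratios. The vectors $u$ and $v$ have $d_x=k(r_x-1)$ and $d_y=k(r_y-1)$ free coordinates. The table $\theta_y$ and the pair $(v,\omega)$ determine each other, and so do $\theta'_x$ and $(u,\omega)$.

**Definition 4.2** *The* saving *of the covered arc $x\to y$ is*
$$\sigma_m=\big(d_xm-K_m(\theta_x)\big)+\big(d_ym-K_m(\theta_y\mid\omega)\big).$$
*The arc is* compressible *if $\liminf\sigma_m/m>0$.*

Both brackets are at least $-O(\log m)$. The reversed tables can always be described in $d_ym+d_xm+K_m(\omega)+O(\log m)$ bits. So, for the structure $B_{S'}$ obtained by the reversal,
$$\ell_m(B_{S'})-\ell_m(B_S)\le\sigma_m+O(\log m).\tag{3}$$

We next show that a tie with any equivalent structure, however many reversals away, forces a tie at a single covered arc. For $A\subseteq U$, put $c_m(A)=I_m\big(P(A):P(U\setminus A\mid A)\big)$.

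**Lemma 4.1** *Let $A,A'\subseteq U$. Then $c_m(A\cap A')\le c_m(A)+c_m(A')+O(\log m)$.*

**Proof:** We use the mixed parametrization of exponential families [1] and omit terms $O(\log m)$. Let $V$ be a linear space of functions of a case that contains the constants and has a rational basis. Let $\mu_V$ list the expectations of the basis, and let $\nu_V$ be the class of $\ln P$ modulo $V$.

The pair $(\mu_V,\nu_V)$ gives local coordinates for $P$. Indeed, a first-order change $f$ of $\ln P$ that changes neither component lies in $V$ and is orthogonal to $V$ in $L^2(P)$, so $f=0$. Hence
$$c(V)=K_m(\mu_V)+K_m(\nu_V)-K_m(P)\ge0 .$$

Each of $\mu_V,\mu_{V'}$ determines $\mu_{V\cap V'}$, and together they determine $\mu_{V+V'}$. Each of $\nu_V,\nu_{V'}$ determines $\nu_{V+V'}$, and together they determine $\nu_{V\cap V'}$. Submodularity of complexity gives
$$c(V\cap V')+c(V+V')\le c(V)+c(V').$$
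Now take for $V$ and $V'$ the functions of the variables in $A$ and in $A'$, so that $c(V)=c_m(A)$, and drop the nonnegative term $c(V+V')$. □

**Lemma 4.2** *Let $B$ have independent tables. Let $B_{S'}\ne B_S$ be equivalent to $B_S$, with $\ell_m(B_{S'})-\ell_m(B_S)=o(m)$ along a sequence of values of $m$. Then $B_{S'}$ reverses a covered arc $x\to y$ of $B_S$ for which, along that sequence,*
$$I_m(\theta_x:\theta_y)=o(m)\quad\text{and}\quad I_m(\theta'_y:\theta'_x)=o(m).\tag{4}$$

**Proof:** We choose the arc as in [3, 6]. Fix an ordering obeyed by $B_S$. Let $y$ be the first node with an incoming arc that is reversed in $B_{S'}$, and let $x$ be the last parent of $y$ whose arc to $y$ is reversed.

A parent $w$ of $x$ is adjacent to $y$, since otherwise $w\to x\leftarrow y$ would be a new v-node in $B_{S'}$. By acyclicity, $w\in\pi_y$. A parent $w\ne x$ of $y$ is adjacent to $x$, since otherwise a v-node would be lost. An arc $x\to w$ would give the cycle $x\to w\to y\to x$ in $B_{S'}$, so $w\in\pi_x$. Thus $x\to y$ is covered.

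Let $A$ consist of $y$ and its ancestors in $B_S$. Since the arc is covered, $y$ is the only child of $x$ in $A$. Let $A'$ consist of $A\setminus\{x\}$ and its ancestors in $B_{S'}$.

We claim that $x\notin A'$. Otherwise, take a shortest directed path in $B_{S'}$ from $x$ to $A\setminus\{x\}$. It has no chords, so it has no head-to-head node in $B_S$ either. Its first arc leaves $x$ in $B_S$, because no arc into $x$ is reversed. The whole path is therefore directed in $B_S$ and lies in $A$. Its first arc must then be $x\to y$, which is not an arc of $B_{S'}$. This proves the claim.

Along the given sequence, both structures have $\ell_m=K_m(P)+o(m)$. For an ancestral set, the marginal is determined by the tables inside it and the conditional by the tables outside it. Hence $c_m(A)$ and $c_m(A')$ are $o(m)$, and Lemma 4.1 gives $c_m(A\setminus\{x\})=o(m)$.

The marginal on $A\setminus\{x\}$ determines $\theta'_y$, and the conditional given this set determines $P(x\mid A\setminus\{x\})=\theta'_x$. This proves the second part of (4). The first part follows from the independence of the tables. □

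### 4.3 A Sum-Product Theorem

Condition (4) will produce a set that is approximately closed under addition and under a nonlinear map. We show that such a set has full dimension. In dimension one, closely related results are due to Raz and Zahl [21]. The use of a ring of multipliers follows Bourgain [5] and He [14].

Split $\mathbb R^d$, where $d=bk$, into $k$ blocks of $b$ coordinates. Let $\Pi_z$ be the projection on block $z$.

**Theorem 4.2** *Let $F_m$ be smooth maps, defined on a neighborhood of $u^0\in\mathbb R^d$, that act on each block separately and converge in $C^3$ to $F$. Let $F'(u^0)$ have $d$ distinct nonzero real eigenvalues. In the coordinates given by its eigenvectors, let $\partial_i\partial_jF_l(u^0)\ne0$ whenever $i,j,l$ belong to the same block.*

*Let $\kappa>0$ and $\delta=2^{-m}$. Let $A=A_m\subset\delta\mathbb Z^d$ be nonempty sets that shrink to $u^0$ and satisfy*
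$$|A+F_m(A)|_\delta\lesssim|A|,\qquad|\Pi_zA|_\beta\gtrsim\beta^{-\kappa}\quad\text{uniformly for all }z\text{ and }\beta\in[\delta,1].$$
*Then $|A|\gtrsim\delta^{-d}$.*

**Proof:** For $t\in[0,1]^k$, a *$t$-cell* is a product of grid cubes, of side $\delta^{t_z}$ in block $z$. Let $\langle Y\rangle_t$ count the $t$-cells that meet $Y$. The functions $m^{-1}\log\langle A\rangle_t$ are uniformly Lipschitz in $t$ up to $O(1/m)$. It therefore suffices to consider a subsequence on which they converge uniformly to a function $h$, and to prove $h(1,\dots,1)=d$.

Let $h_z$ be the restriction of $h$ to the $z$th axis. Then $\kappa s\le h_z(s)\le bs$.

*Step 1: $A$ is evenly spread.* The maps $F_m$ are uniformly bi-Lipschitz near $u^0$, so $|F_m(A)|_\delta\approx|A|$. Let $Y$ be any fixed sum of sets $\pm A$ and $\pm F_m(A)$. By (F1), $|Y|_\delta\lesssim|A|$.

Let $\mu_t$ be the largest number of points of $A$ in a $t$-cell. Translating the fullest cell by well separated points of $Y$ gives
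$$\langle Y\rangle_t\,\mu_t\lesssim|Y+A|_\delta\lesssim|A|\le\langle A\rangle_t\,\mu_t .$$
Therefore
$$\langle Y\rangle_t\lesssim\langle A\rangle_t,\qquad\mu_t\approx|A|/\langle A\rangle_t.\tag{5}$$
Similarly, let $Q$ be a $t$-cell and let $t'\ge t$. Translating $Y\cap Q$ by well separated points of $A$, and applying (5) to $Y+A$, gives
$$\langle Y\cap Q\rangle_{t'}\lesssim\langle A\rangle_{t'}/\langle A\rangle_t.\tag{6}$$

By (5), a subset containing at least half of $A$ satisfies the hypotheses of the theorem with the same $h$. Its projection on block $z$ satisfies them with $k=1$ and the function $h_z$.

*Step 2: a ring of matrices.* Fix $t$ and $\varepsilon$ with $0<\varepsilon\le t_z\le1-\varepsilon$ for all $z$, and put $\eta=\delta^\varepsilon$. Call a $t$-cell *heavy* if it contains at least $|A|/(2\langle A\rangle_t)$ points of $A$. The set $A^\circ$ of points in heavy cells is at least half of $A$.

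A *piece* is the part of $A$ in a heavy cell, translated to the origin and magnified by $\delta^{-t_z}$ in block $z$. Fix a piece $X$ and put $G=X-X$. By (5) and (6), every piece $X'$ satisfies
$$\langle X'\rangle_s\approx\langle G\rangle_s\approx2^{m(h(t+s)-h(t))}\qquad(s\in[0,\varepsilon]^k).\tag{7}$$

Write $Y\prec Y'$ if $Y$ is covered by $2^{o(m)}$ translates of the $\eta$-neighborhood of $Y'$. This relation is transitive, respects sums, and is preserved by linear maps of norm $\lesssim1$. By (6) and (7), $|X+G+G|_\eta\lesssim|X|_\eta$, so (F1) gives $G+G\prec G$.

Consequently the sequences of block diagonal matrices
$$\mathcal R=\{R:\ \|R\|\lesssim1,\ RG\prec G\}$$
form a ring with identity. It is closed under perturbations of norm $\lesssim\eta$.

If $R\in\mathcal R$ and $\|R^{-1}\|\lesssim1$, then $R^{-1}\in\mathcal R$. Indeed, $|RG+G|_\eta\lesssim|G|_\eta\approx|RG|_\eta$, so $G\prec RG-RG\prec RG$. In particular, $\mathcal R$ contains the rational numbers.

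Let $u\in A^\circ$, and let $X'$ be the piece of its cell. After magnification, $F_m$ differs on this cell by $O(\eta)$ from an affine map with linear part $F'_m(u)$. Thus (6) and (7) give
$$|X'+G|_\eta\lesssim|X'|_\eta,\qquad|X+F_m'(u)(X'-X')|_\eta\lesssim|X|_\eta .$$
By (F1), $G\prec X'-X'$ and $F'_m(u)(X'-X')\prec G$. Hence
$$F'_m(u)\in\mathcal R,\quad\text{with bounds uniform in }u\in A^\circ.\tag{8}$$

*Step 3: every entry of the derivative varies.* Fix $u^*\in A^\circ$ and put $\Lambda=F_m'(u^*)$. Choose eigenvectors of $\Lambda$ that converge to those of $F'(u^0)$. Let $g(u)$ be an entry of block $z$ of $F_m'(u)$ in this basis. We claim that, for some $\kappa_1>0$,
$$|g(A^\circ)|_\beta\gtrsim\beta^{-\kappa_1}\qquad(\delta\le\beta\le1).\tag{9}$$

It suffices to treat $\beta=\delta^s$ for each fixed $s\in(0,1]$, since uniformity then follows by monotonicity. Choose an integer $J$ with $b2^{-J}\le\kappa/2$. Then $h_z(s)-h_z(2^{-J}s)\ge\kappa s/2$. So some $\tau\in\{s/2,\dots,s/2^J\}$ satisfies
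$$h_z(2\tau)-h_z(\tau)\ge\kappa s/(2J).$$

Apply Step 2 to the one-block set $\Pi_zA^\circ$ with $t=\varepsilon=\tau$. Let $G_1$ be the resulting difference set. Let $\Lambda_1$ and $w$ be the derivatives of block $z$ of $F_m$ and of $g$ at a point of the chosen cell.

The covector $w$ converges to one whose coordinates are second derivatives of $F$, all nonzero. Since the eigenvalues are distinct, $w,w\Lambda_1,\dots,w\Lambda_1^{b-1}$ converge to a basis. By (8), $\Lambda_1^jG_1\prec G_1$ at resolution $\delta^\tau$. Therefore
$$|G_1|_{\delta^\tau}\lesssim\prod_{j<b}|w\Lambda_1^jG_1|_{\delta^\tau}\lesssim|wG_1|_{\delta^\tau}^{\,b}.$$
The set $\delta^\tau wG_1$ lies within $O(\delta^{2\tau})$ of $g(A^\circ)-g(A^\circ)$. Hence $|wG_1|_{\delta^\tau}\lesssim|g(A^\circ)|^2_{\delta^{2\tau}}$. As $2\tau\le s$, formula (7) yields (9) with $\kappa_1=\kappa/(4bJ)$.

By (9), $g(A^\circ)$ has diameter $\gtrsim1$. So for each position in block $z$, some element $R=F'_m(u)-\Lambda$ of $\mathcal R$ has an entry of size $\gtrsim1$ there. Multiplying $R$ on both sides by Lagrange interpolation polynomials in $\Lambda$ isolates this entry within the block. It follows that every matrix unit of block $z$ is a real linear combination, with coefficients $\lesssim1$, of the $z$th blocks of boundedly many elements $\Lambda^iR\Lambda^j$ of $\mathcal R$. Call these elements the *generators* for block $z$.

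*Step 4: every scalar can be lifted.* Let $\mathcal C\subseteq\mathcal R$ consist of the elements $\gamma$ that equal a scalar $\gamma_z$ on each block $z$. Let $p(Y_1,\dots,Y_l)$ be the polynomial of (F4). Its values on $\mathcal R$ lie in $\mathcal C$.

Fix $z$ and an entry $g$ as above. There are matrix units of block $z$ with $p(E_1,\dots,E_l)\ne0$, and matrix units $E,E'$ with $EF'_m(u)E'=g(u)E_1$. Thus $p(EF_m'(u)E',E_2,\dots,E_l)$ is a fixed nonzero multiple of $g(u)$.

Expand $E,E',E_2,\dots,E_l$ in generators. This expresses $g(u)$ as a linear combination, with coefficients $\lesssim1$ that do not depend on $u$, of the $z$th components of boundedly many elements of $\mathcal C$. Let $\mathcal G$ collect these elements for all $u\in A^\circ$. The bounds for their membership in $\mathcal R$ are uniform. By (9), the set $\mathcal G_z$ of their $z$th components satisfies $|\mathcal G_z|_\beta\gtrsim\beta^{-\kappa_2}$ for some $\kappa_2>0$ and all $\beta\in[\eta,1]$.

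Repeatedly replace $\mathcal G$ by $\mathcal G\cup(\mathcal G+\mathcal G)\cup(\mathcal G+\mathcal G\mathcal G)$. By (F3), for each $\alpha<1$ a bounded number of rounds achieves $|\mathcal G_z|_\eta>\eta^{-\alpha}$. Letting $\alpha$ tend to $1$ slowly with $m$, we obtain a family in $\mathcal C$, still with uniform bounds, that has $\gtrsim\eta^{-1}$ members with $\eta$-separated $z$th components.

Choose such a member uniformly at random for each $z$, independently, and add the choices. This gives a random $\gamma\in\mathcal C$, each component of which falls in any given interval of length $\eta$ with probability $\lesssim\eta$.

We now adapt the quotient argument of Edgar and Miller [10]. Let $\lambda$ be a real sequence with $|\lambda|\lesssim1$. Take four independent copies of $\gamma$, and put $\xi=\gamma^1-\gamma^2$ and $\zeta=\gamma^3-\gamma^4$. By the Cauchy–Schwarz inequality, the event $|\xi_z-\lambda\zeta_z|\le\eta$ has probability $\gtrsim\eta$. For $\beta\ge\eta$, the probability that it occurs while some component of $\zeta$ has size at most $\beta$ is $\lesssim\eta\beta$.

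With a suitable $\beta=2^{-o(m)}$, we find an outcome in which the event occurs and $\|\zeta^{-1}\|\lesssim1$. Then $\xi\zeta^{-1}\in\mathcal C$. After a perturbation of norm $\lesssim\eta$, its $z$th component is exactly $\lambda$. We call such an element a *lift* of $\lambda$ from block $z$.

*Step 5: the blocks can be separated.* Let $\lambda$ be an eigenvalue of $\Lambda$ in block $z$. Choose a fixed rational interval $[\alpha_1,\alpha_2]$ that contains its limit in the interior and contains no other eigenvalue of $F'(u^0)$. Write
$$\lambda=\alpha_1+\frac{\alpha_2-\alpha_1}{1+\chi^2}$$
with $\chi$ real and bounded. Replacing $\chi$ by a lift from block $z$ gives a lift $\tilde\lambda$ of $\lambda$ with all components in $[\alpha_1,\alpha_2]$.

The product of the factors $\Lambda-\tilde\lambda$, over the eigenvalues in block $z$, vanishes on block $z$ and has a bounded inverse on every other block. Multiplying these products for all blocks except $z$ gives $R_z\in\mathcal R$ that has a bounded inverse on block $z$ and vanishes elsewhere. Hence
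$$\Pi_z=(R_1+\dots+R_k)^{-1}R_z\in\mathcal R .$$
By Step 4, $\lambda\Pi_z\in\mathcal R$ whenever $|\lambda|\lesssim1$. By Step 3, $\mathcal R$ therefore contains every bounded sequence of block diagonal matrices.

*Step 6: conclusion.* We have $\Pi_1G+\dots+\Pi_kG\prec G$. The left side is the Cartesian product of the projections of $G$, and it contains $G$. By (7), $h$ is a sum of functions of one coordinate on the cube $t+[0,\varepsilon]^k$. The interiors of these cubes cover $(0,1)^k$, so all mixed second differences of $h$ vanish. By continuity, $h(t)=\sum_zh_z(t_z)$. It remains to prove $h(1)=b$ when $k=1$.

Let $0<2\tau\le\varepsilon$. The set $\delta^\tau G$ has diameter $O(\delta^\tau)$, and $\delta^\tau G\prec G$. Counting cubes of side $\delta^{2\tau}$ by (6) and (7) gives
$$h(t+\tau)-h(t)\le h(t+2\tau)-h(t+\tau).$$
So $h$ is convex. Since $h(0)=0$ and $h(t)\ge\kappa t$, all its slopes are at least $\kappa$.

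We finish with the energy argument for projections [17]. Take $t=\varepsilon\le\frac12$, and let $\nu$ be uniform on a maximal $\eta$-separated subset of $G$. By (6), (7) and the bound on the slopes, a ball of radius $\beta\ge\eta$ has mass $\lesssim\beta^\kappa$.

Fix an integer $l\ge b/\kappa$. Draw $a_1,a_1',\dots,a_l,a_l'$ from $\nu$, and draw matrices $R_1,\dots,R_l$ with entries uniform in $[0,1]$, all independently. The number $\Delta=\max_i\|a_i-a_i'\|$ is at most $\beta$ with probability $\lesssim\beta^b$. Given the points, the probability that $\|\sum_iR_i(a_i-a_i')\|_\infty\le\eta$ is $O(\min\{1,(\eta/\Delta)^b\})$. Summing over dyadic ranges of $\Delta$ bounds its overall probability by $2^{o(m)}\eta^b$.

For some choice of the matrices, the Cauchy–Schwarz inequality now gives $|\sum_iR_iG|_\eta\gtrsim\eta^{-b}$. Since $\sum_iR_iG\prec G$, we get $h(2t)-h(t)=bt$. Summing over $t=\frac12,\frac14,\dots$ gives $h(1)=b$. □

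### 4.4 Properties of a Reversal That Ties

Let $x\to y$ be covered. We state the following conditions for $r_x\le r_y$; otherwise the roles of $x$ and $y$ are exchanged. Put $b=r_x-1$. For each $z$, the singular value decomposition gives
$$P(x,y\mid z)=P(x\mid z)P(y\mid z)\Big(1+\sum_{i=1}^b\rho_if_i(x)g_i(y)\Big).$$
Here $0\le\rho_i<1$ are the canonical correlations. The $f_i$ are centered and orthonormal given $z$, and so are the $g_i$. With expectations taken given $z$, put
$$\Gamma_{ijl}=2\rho_i\rho_j\rho_l\,\mathbb E[g_ig_jg_l]-(\rho_i^2\rho_j^2+\rho_l^2)\,\mathbb E[f_if_jf_l].$$

**Definition 4.3** *The covered arc is* regular *if*

1. *its $bk$ canonical correlations are nonzero and pairwise distinct;*
2. *for each $z$, all $\Gamma_{ijl}$ are nonzero, and the distributions $P(x\mid y=j,z)$ are different for different $j$;*
3. *for each $z$, both $K_m(P(x\mid z))/m$ and $K_m(P(y\mid z))/m$ have a positive lower limit.*

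Condition 3 excludes margins whose description cost is negligible compared with $\log N$.

Conditions 1 and 2 fail only within a proper algebraic subset of the tables. The set where they fail is semialgebraic, so it suffices to see that it has measure zero. Only the condition on $\Gamma$ needs an argument. As a polynomial in the correlations, $\Gamma_{ijl}$ has the single quadratic term $-\rho_l^2\mathbb E[f_if_jf_l]$. This moment is analytic in the margin and the orthonormal system, and it is not identically zero:

- for one distinct index, take a skewed function;
- for two, take a function $f$ with at least three values and the part of $f^2$ orthogonal to $1$ and $f$;
- for three, take the Walsh functions of four equiprobable classes.

**Theorem 4.3** *Let $x\to y$ be a regular covered arc, and let (4) hold along a sequence of values of $m$. Then $\sigma_m=o(m)$ along that sequence.*

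**Proof:** Use the coordinates (2) and put $H=K_m(u,v\mid\omega)$. By (4), $\sigma_m=(d_x+d_y)m-H+o(m)$. So we must prove $H\ge(d_x+d_y)m-o(m)$. This assertion and (4) are symmetric in $x$ and $y$, and we may assume $r_x\le r_y$.

*Step 1: coordinates.* Identify $u$ and $v$, for each $z$, with functions of $x$ and of $y$ modulo constants. Let $p$ and $q$ be the logarithms of the two margins, also modulo constants. Then
$$p=u+\phi(v),\qquad q=v+\psi(u),$$
where
$$\phi(v)_{zi}=\ln\sum_je^{v_{zj}+\omega_{zij}},\qquad\psi(u)_{zj}=\ln\sum_ie^{u_{zi}+\omega_{zij}} .$$
Put $a=\phi(v)$ and $F_q(\cdot)=\phi(q-\psi(\cdot))$, so that $a=F_q(u)$. This map acts on each block $z$ separately.

The first two derivatives of $\phi$ are conditional expectation and conditional covariance given $x$. The same holds for $\psi$ given $y$. Using $\mathbb E[f_i\mid y]=\rho_ig_i$ and $\mathbb E[g_i\mid x]=\rho_if_i$, we find
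$$F_q'(u)f_i=-\rho_i^2f_i,$$
$$F_q''(u)(f_i,f_j)=\rho_i\rho_j\operatorname{Cov}(g_i,g_j\mid x)-\mathbb E[\operatorname{Cov}(f_i,f_j\mid y)\mid x].$$
The coefficient of $f_l$ in the last expression is $\Gamma_{ijl}$. So $F_q$ satisfies the conditions on $F$ in Theorem 4.2.

Both $F_q'(u)$ and $1+F_q'(u)$ are invertible. Hence, given $\omega$, each of the pairs $(u,v)$, $(p,v)$, $(u,q)$, $(p,q)$ and $(a,q)$ determines all the others.

*Step 2: complexities.* In this step complexities are at precision $m$, are conditional on $[\omega]_m$, and are computed up to $o(m)$. From (4),
$$K(p)+K(v)=H=K(q)+K(u).$$
Also $K(u)+K(v)\ge H$ and $K(p)+K(q)\ge H$. Adding shows that both are equalities. Put $\log M=K(u)$ and $\log M'=K(v)$. Then $K(p)=\log M$, $K(q)=\log M'$ and $H=\log MM'$.

Since $v$ determines $a$ and is independent of $u$, we have $K(a)=K(a\mid u)=K(p\mid u)\le\log M$. Conversely, $K(a)\ge K(a\mid q)=\log M$. Thus
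$$K(a)=\log M,\qquad K(v\mid u,a)=\log(M'/M).$$

By (4) and condition 3, there is a rational $\kappa>0$ such that, uniformly in $z$ and $j\le m$,
$$K([u_z]_j)\ge K([u_z]_j\mid v)=K([p_z]_j\mid v)\ge\kappa j .$$
Hence $K(u\mid[u_z]_j)\le\log M-\kappa j$.

*Step 3: sets.* We pass from complexities to sets by the method of [13]. Let $\delta=2^{-m}$. For a point $(u',v')$ of the $\delta$-grid, let $a'$ and $\hat\psi(u')$ be grid approximations to $\phi(v')$ and $\psi(u')$, computed from $[\omega]_m$ with error $O(\delta)$. Put $p'=u'+a'$ and $q'=v'+\hat\psi(u')$.

Let $\mathcal E$ consist of the grid points in the dyadic cube of side $2^{-\lfloor\log m\rfloor}$ containing $(u,v)$ that satisfy the upper bounds of Step 2 on
$$K(u),\ K(a),\ K(p),\ K(v),\ K(q),\ K(v\mid u,a),\ K(u\mid[u_z]_j).$$
Here we allow an integer slack $o(m)$, large enough for the rounding of $(u,v)$ to belong to $\mathcal E$. The set $\mathcal E$ can be enumerated from $[\omega]_m$ and $O(\log m)$ bits, so $|\mathcal E|\gtrsim MM'$. Counting descriptions shows that, on $\mathcal E$,

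- each of $u',a',u'+a'$ takes $\lesssim M$ values, and each of $v',q'$ takes $\lesssim M'$ values;
- each pair $(u',a')$ arises from $\lesssim M'/M$ points;
- $\lesssim M2^{-\kappa j}$ values of $u'$ have block $z$ in any given cube of side $2^{-j}$.

It follows that $\gtrsim M^2$ pairs $(u',a')$ arise from $\gtrsim M'/M$ points each. Apply (F2) to these pairs. We obtain sets $X_0,Y_0$ with $|X_0+Y_0|\lesssim M$ such that $\gtrsim MM'$ points of $\mathcal E$ have $(u',a')\in X_0\times Y_0$.

Among those points, $\gtrsim M$ share one value $q'$. Their values of $u'$ are distinct and form a set $A$ with $|A|\approx M$. Since $a'=F_{q'}(u')+O(\delta)$, we have $|A+F_{q'}(A)|_\delta\lesssim|A|$. The third property above gives $|\Pi_zA|_\beta\gtrsim\beta^{-\kappa}$. Moreover, $A$ shrinks to $u$ and $q'$ tends to $q$. Theorem 4.2 yields
$$M\gtrsim\delta^{-d_x}.$$

*Step 4: the larger variable.* It remains to prove $M'\gtrsim\delta^{-d_y}$. Regard each point of $\mathcal E$ as an edge between $v'$ and $q'$ in a bipartite multigraph, with label $u'$. Edges at a vertex have distinct labels. There are $\gtrsim MM'$ edges and $\lesssim M'$ vertices, so some subgraph has minimum degree $\gtrsim M$.

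Consider the walks of length $2d_y$ from a fixed vertex $v'$ in this subgraph. They have $\gtrsim\delta^{-2d_xd_y}$ different label sequences, and they end at $v'+\Psi+O(\delta)$, where
$$\Psi(u^1,\dots,u^{2d_y})=\psi(u^1)-\psi(u^2)+\dots-\psi(u^{2d_y}).$$

For each $z$, the functions $e^{\psi(u)_{zj}}$ are linear forms in the variables $e^{u_{zi}}$. By condition 2, no two are proportional, so their logarithmic derivatives have different poles. Hence no nonzero linear functional of $\psi$ is constant. The ranges of the derivatives of $\psi$ therefore span $\mathbb R^{d_y}$, and some $d_y\times d_y$ minor $J$ of $\Psi'$ is a nonzero analytic function.

On a bounded cube, the set where a nonzero analytic function has size at most $\lambda$ has volume $O(\lambda^c)$ for some $c>0$. So for a suitable $\lambda=2^{-o(m)}$, at least half of the label sequences have $|J|\ge\lambda$.

By the pigeonhole principle, $\gtrsim\delta^{-d_y}$ of these agree outside the $d_y$ coordinates of the minor and lie in one ball whose radius is a small constant multiple of $\lambda$. On this ball, $\Psi$ multiplies distances by at least a constant times $\lambda$. The walks therefore have $\gtrsim\delta^{-d_y}$ different endpoints. This gives $M'\gtrsim\delta^{-d_y}$, and hence $H\ge(d_x+d_y)m-o(m)$. □

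Together with (3), the theorem says that reversing a regular arc between independent tables preserves the ideal description length exactly when everything except the odds ratios costs its full $\frac12\log N$ bits per parameter.

### 4.5 Asymptotic Behavior of the Ideal Measure

For a structure $B_{S'}$ equivalent to $B_S$, define its *margin* as
$$\liminf_{N\to\infty}\frac{L^*(B_S,D)-L^*(B_{S'},D)}{\log N}.$$

**Theorem 4.4** *Let $B$ be a positive network with independent tables, all of whose covered arcs are regular. Let $D$ be generated from $B$. Then, with probability one, every margin is nonnegative, and*

1. *reversing a covered arc that is not compressible gives a structure with margin zero;*
2. *every equivalent structure $B_{S'}\ne B_S$ with margin zero reverses a covered arc of $B_S$ that is not compressible.*

*In particular, all other equivalent structures have a positive margin if and only if every covered arc of $B_S$ is compressible.*

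**Proof:** By Theorem 4.1, the margin equals $\liminf(\ell_m(B_{S'})-\ell_m(B_S))/(2m)$. It is nonnegative by (1) and independence. Part 1 follows from (3).

If the margin is zero, then $\ell_m(B_{S'})-\ell_m(B_S)=o(m)$ along a sequence. Lemma 4.2 gives a covered arc that is reversed in $B_{S'}$ and satisfies (4) along this sequence. By Theorem 4.3, that arc is not compressible. □

**Corollary 4.1** *Let $B$ be as in Theorem 4.4, with every covered arc compressible. Let the independencies of $P$ be exactly those represented by $B_S$. Then, with probability one, maximizing $L$ over all structures and breaking ties by $L^*$ yields $B_S$ for all large $N$.*

**Proof:** A structure over which $P$ does not factorize loses order $N$ in $L$. A structure over which $P$ factorizes has maximal log-likelihood $\log P(D)+O(\log\log N)$, and it has more parameters than $B_S$ unless it is equivalent to $B_S$ [7]. So the maximizers of $L$ are eventually the equivalent structures. Theorem 4.4 decides among them. □

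The result carries over to Bayesian measures. Suppose that under each structure the tables are a priori independent, with computable masses for dyadic cubes. The priors need not have densities. Let $Q(B_S,D)$ be the marginal likelihood.

**Corollary 4.2** *Let the tables of $B$ be drawn from the prior for $B_S$, and let $D$ be generated from $B$. With probability one the following holds. If $B$ is positive and its covered arcs are regular and compressible, then there is $c>0$ such that*
$$Q(B_{S'},D)\le N^{-c}\,Q(B_S,D)$$
*for all equivalent $B_{S'}\ne B_S$ and all large $N$.*

**Proof:** Let $\mu$ be the prior mass of the dyadic cube of side $2^{-m}$ that contains the tables. Coding each table by its prior gives $\ell_m(B_S)\le-\log\mu+O(\log m)$. Kraft's inequality and the Borel–Cantelli lemma give $K_m(P)\ge-\log\mu-O(\log m)$ almost surely. With (1), the tables are independent and $-\log\mu=\ell_m(B_S)+O(\log m)$. Integrating over the cube, as in Theorem 4.1, gives
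$$\log Q(B_S,D)\ge\log P(D)-\ell_m(B_S)-O(\log m).$$

For $B_{S'}$, tables farther than $C\sqrt m\,2^{-m}$ from those of $P$ have likelihood at most $2^{-k_{S'}m}P(D)$ if $C$ is large. The remaining tables lie in $m^{O(1)}$ cubes. By the coding bound, each has prior mass at most $2^{-\ell_m(B_{S'})+O(\log m)}$. Hence
$$\log Q(B_{S'},D)\le\log P(D)-\ell_m(B_{S'})+O(\log m).$$
Now apply Theorems 4.1 and 4.4. □

## 5 Examples

**Random digits.** Take any structure on binary variables. Generate the binary digits of its free probabilities by independent tosses of a coin with rational bias and entropy $e>0$. Almost surely the tables are independent. They also avoid every fixed proper algebraic set, so conditions 1 and 2 hold and $P$ has no extra independencies. Condition 3 holds because $P(x\mid z)$ has complexity $em+o(m)$ and is determined by $P(y\mid z)$ and $\theta_y$.

A fair coin gives the uniformly random tables of the experiments in [3], and all equivalent structures tie. Any bias, however small, gives $\sigma_m\ge(1-e)d_xm-o(m)$ at every covered arc. By Corollary 4.1, every arc direction is then recovered.

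**Noisy-or.** Take binary variables with arcs $w\to x$, $w\to y$ and $x\to y$. Let $P(y=0\mid w,x)=\alpha\beta^w\gamma^x$, and draw $\alpha,\beta,\gamma$ and the other tables uniformly. The arcs $w\to x$ and $x\to y$ are covered.

Both are almost surely regular. For the second, fix $\theta_y$ and let $P(x=1\mid w)$ tend to zero. Then $\rho$ tends to zero, $|\mathbb Ef^3|$ tends to infinity, and $\mathbb Eg^3$ stays bounded. So conditions 1 and 2 exclude only a null set of tables $\theta_x$.

The table $\theta_y$ has three free parameters, and its two odds ratios have a joint density. Hence $K_m(\theta_y\mid\omega)=m+o(m)$, whereas $d_y=2$. So $x\to y$ is compressible, and $w\to x$ is not. Apply Theorem 4.4 to this network and to the one with $w\to x$ reversed. Of the six equivalent structures, exactly the two with $y$ last have margin zero.

**Irregular arcs.** Regularity cannot be dropped. Let $x$ and $y$ count the ones in the first and in the second coordinate of two independent draws from a uniformly random $2\times2$ distribution. In either direction the two tables cost $m$ and $2m$ bits, so there is a tie. Yet $K_m(\omega)=m+o(m)$, and the saving is $2m+o(m)$. Here the correlations are $\rho$ and $\rho^2$, and $\mathbb E[f_1^2f_2]=\mathbb E[g_1^2g_2]=1$, so $\Gamma_{112}=0$.

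Likewise, using the same random joint table for two instantiations of $\pi_x$ saves equally in both directions. This violates condition 1.

## 6 Conclusions

We have proved a converse to the score equivalence of the MDL measure. For independent tables and regular arcs, equivalent structures tie under the ideal description length only if some covered arc is incompressible apart from its odds ratios. Otherwise the generating structure wins by a positive multiple of $\log N$, the same order by which the usual measure rejects superfluous arcs. In that case the MDL principle determines every arc direction without a given ordering.

The result has limits. The set of variables is fixed, and the proof gives no explicit value for the margin. The ideal measure is not computable, although Corollary 4.2 transfers its behavior to computable priors that match the source of the tables. Irregular arcs are not classified; these include all arcs with rational tables, whose description cost does not grow like $\log N$. The last examples suggest that a tie at an irregular arc may still force parameter counting within a smaller exponential family, and we leave this open.
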